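\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cost}{\mathsf{cost}}\newcommand{\OPT}{\mathsf{OPT}}\newcommand{\act}{\mathsf{act}}
\newcommand{\dist}{\mathrm{dist}}\newcommand{\area}{\mathrm{area}}

\title{Approximate Maximum Likelihood Community Recovery under Arbitrary Noise on Grids of Any Fixed Dimension and Any Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study community recovery from measurements of label differences between nearby vertices, with no assumption on the noise. For every fixed dimension $d$, number of communities $M$ and $\epsilon>0$, we give a randomized algorithm that takes $m$ measurements and, in $m^{1+o(1)}$ operations, finds a labeling that contradicts at most $1+\epsilon$ times as many of them as the best labeling does. It applies to lines, rings, grids and tori with known coordinates and any locality radius. We require that either every pair within the radius is measured, a bounded number of times, or such pairs are sampled at random at comparable rates, with at least $Cn\log n$ expected samples on $n$ vertices. The dependence of the constants on $\epsilon$ is not explicit.
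\end{abstract}

\section{Introduction}

In community recovery, one infers the labels of $n$ vertices from noisy pairwise comparisons. The standard estimator picks the labeling that contradicts the fewest measurements. Under independent symmetric noise this is the maximum likelihood (ML) rule, and it remains meaningful under any noise. The difficulty is to compute it. With two communities it is the Min-UnCut problem, which on general graphs has an $O(\sqrt{\log n})$-approximation \cite{ACMM}. No constant factor is possible under the Unique Games Conjecture \cite{Khot}, and a recent preprint reports that every constant factor is NP-hard \cite{OAI}.

Measurement graphs in applications often have \emph{locality}: only vertices within some radius $r$ are compared. Chen, Kamath, Suh and Tse \cite{CKST} studied lines, rings and planar grids of this kind. They gave nearly linear-time algorithms for exact recovery, and concluded that locality creates no new computational barrier. Their algorithms solve small windows and pass the answers along the graph. This relies on independent noise, which makes every window reliable. One burst of errors can corrupt all the windows after it.

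This paper shows that their conclusion extends to arbitrary noise, with exact recovery replaced by approximation of the ML objective. On grids and tori of any fixed dimension and any radius, fully measured or sampled with at least $Cn\log n$ random measurements, the objective can be minimized within a factor $1+\epsilon$ in almost linear time. The number of communities may be any constant $M$, with each measurement reporting a label difference modulo $M$. The measured values may be chosen by an adversary who sees the sampled locations.

Several approximation results precede ours. For dense graphs, which correspond to $r$ comparable to the diameter, $(1+\epsilon)$-approximations were given by Giotis and Guruswami \cite{GG} and by Karpinski and Schudy \cite{KS}. Planar instances with two labels are exactly solvable \cite{Bar}. Chopping a lattice into pieces gives an additive error $\epsilon m$, as in the schemes for Ising ground states in \cite{BBT}. This gives no ratio when few measurements are wrong. The semi-random guarantee of \cite{MMV} also has an additive term, and it needs random error locations. Garg and M\"omke \cite{GM} treat a related one-dimensional problem with contiguous reads.

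The closest work we know is that of Gu, Wang and Kubica \cite{GWK} and of Walters \cite{Wal}. They give approximation schemes, in the style of Arora's random dissection \cite{Aro}, for decoding topological codes whose errors are strings. A string crosses a wall of the dissection at isolated points, which can be enumerated. In our problem two labelings differ across a \emph{hypersurface}, and in high dimension its intersection with a wall is too complicated to enumerate. Our main idea is to read that intersection off the measurements violated by the current estimate. The analysis uses a known principle of quantitative rectifiability \cite{DS,CKN}: a boundary of bounded area is flat at most places and scales.

Section \ref{sec:model} sets up the problem. Section \ref{sec:main} gives the algorithm and its guarantees, Section \ref{sec:ext} extends them beyond grids, and Section \ref{sec:disc} lists limitations and open questions. All proofs are in the appendices.

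\section{Problem Formulation and Motivating Applications}\label{sec:model}

\subsection{Sampling Model}

\textbf{Measurement graph.} The vertex set is $\mathcal V=\{1,\dots,n_0\}^d$, with open or periodic boundary, and $n=n_0^d$. Two vertices are \emph{close} if their Euclidean distance is at most $r$. The radius $r\ge1$ may depend on $n$ in any way. The case $d=1$ gives lines and rings. Fix $K\ge 1$. We consider two designs.
\begin{itemize}
\item \emph{Full sampling}: each close pair is measured at least once and at most $K$ times.
\item \emph{Random sampling}: each close pair $\{u,v\}$ is measured $\mathsf{Poisson}(\lambda k_{uv})$ times, independently, where $k_{uv}\in[1,K]$.
\end{itemize}
The measurements form a multigraph with $m$ edges. The algorithm knows $r$ and the coordinates of the vertices.

\medskip\noindent\textbf{Measurement values.} Labels lie in $\Z_M$. Each edge $e=(u,v)$ carries a value $y_e\in\Z_M$, a report of the label of $u$ minus the label of $v$. For $M=2$ these are the parity measurements of \cite{CKST}. The values are arbitrary.

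\subsection{Goal: Relative Approximation of the ML Objective}

For $x\in\Z_M^{\mathcal V}$, let
\[
\cost(x)=\#\{e=(u,v): x_u-x_v\ne y_e\},\qquad \OPT=\min\nolimits_x\cost(x).
\]
Computing $\OPT$ is NP-hard already for $M=2$ on complete graphs (see \cite{GG}). We seek $\hat x$ with $\cost(\hat x)\le(1+\epsilon)\OPT$, however small $\OPT/m$ is.

\subsection{Motivating Applications}

In haplotype phasing, the vertices are variant sites along a chromosome and the measurements come from reads. Reads mapped to the wrong copy of a repeat produce errors that are concentrated and mutually consistent. In the segmentation of volumes, or of time series of volumes, the grid has dimension three or four, and an artifact can corrupt a whole sheet of comparisons. In both cases the errors may be few but are far from independent.

\subsection{Cells and Notation}

If $r>\sqrt d\,n_0$, replace $r$ by $\sqrt d\,n_0$; the graph is unchanged. Cut each axis into $N=\max\{1,\lfloor n_0/\lceil r\rceil\rfloor\}$ nearly equal intervals. This partitions $\mathcal V$ into \emph{cells} $V_z$, indexed by a box or torus $\Omega=\{0,\dots,N-1\}^d$. Two cells are \emph{adjacent} if their $\ell_\infty$ distance in $\Omega$ is one. Let $U_z$ be the union of $V_z$ and its adjacent cells. Write $b$ for the largest cell size, $D$ for the maximum degree, and $w=bD$. At most $w$ edges meet any cell.

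We write $B(y,t)$ for a closed Euclidean ball, $\omega$ for the volume of the unit ball, and $\area$ for $(d-1)$-dimensional measure. A \emph{scale} is one of the numbers $1,2,4,\dots$.

\section{Main Results}\label{sec:main}

\subsection{Algorithm}

The algorithm, called Escape-Stitching, starts from any labeling and runs $O(\log m)$ rounds. Each round proposes a new labeling, which is kept if it is better. Let $L$ be the least power of two with $L\ge32\sqrt d$. The other parameters are small constants, chosen in the order $\alpha$, $\gamma=\alpha^2$, $\eta$, and $\delta=2^{-j_0}\le 1/4$. A round has four stages.

\medskip\noindent\textbf{Stage 1: local refinement.} While changing one label lowers the cost by more than $\alpha D$, make the change. Then subtract $x_u-x_v$ from each $y_e$, so that the current labeling becomes $0$. This change of variables is undone at the end of the round. Let $F=\{e:y_e\neq0\}$ be the set of violated edges, and put
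\[
\mu(z)=w^{-1}\cdot\#\{\text{endpoints in $V_z$ of edges of }F\}\le1 .
\]

\noindent\textbf{Stage 2: splitting off noisy regions.} Bisect all sides of $\Omega$ repeatedly, as evenly as possible, to get a tree of boxes. Let $\ell(Q)$ be the longest side of a box $Q$. Visit the boxes from the leaves up. A box $Q$ \emph{claims} all its unclaimed cells if their total $\mu$-mass exceeds $\ell(Q)^{d-1}/\gamma$. The root claims whatever is left.

Each claiming box $Q$ defines a subproblem. Its graph is induced by all cells of $Q$, and $y_e$ is reset to $0$ unless both ends of $e$ lie in cells claimed by $Q$. Stages 3 and 4 solve each subproblem. Every vertex then takes its label from the subproblem that claimed its cell.

In Stages 3 and 4, the symbols $\Omega$, $F$ and $\mu$ refer to one subproblem, while $b$, $D$ and $w$ keep their values. The sides of $\Omega$ are $N_1,\dots,N_d\in\{N-1,N\}$, where $N$ now denotes the longest. If $N\le1/\delta$, skip Stage 3 and treat $\Omega$ as a single bottom block in Stage 4.

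\medskip\noindent\textbf{Stage 3: escape routes and wall classes.} Regard cells as unit cubes centered at integer points. Tile $\R^d$ with copies of $\Omega$, by translation for a torus and by reflection for a box. This extends $\mu$ to a measure on $\Z^d$. For each scale $\rho$, let
\[
X_\rho=\big\{y\in\rho\Z^d:\ \mu\big(y+[-4\rho,4\rho]^d\big)>\eta\rho^{d-1}\big\}.
\]
The \emph{escape route} of $z\in\Omega$ starts at $p_1(z)=z$ and moves away from these sets in steps of doubling length:
\begin{equation}\label{eq:route}
p_{2\rho}(z)=\operatorname*{arg\,max}_{q\in2\rho\Z^d\cap B(p_\rho(z),L\rho)}\ \min\{\dist(q,X_\rho),\,6L\rho\}.
\end{equation}
Ties are broken lexicographically. Note that $p_\rho(z)\in\rho\Z^d$ and $|p_\rho(z)-z|<L\rho$.

Next, dissect $\Omega$ at random. For each $i\le d$ draw a shift $s_i$ uniformly from $\{0,\dots,N_i-1\}$. A value $t$ of the $i$th coordinate has \emph{level} $J=\lceil\log_2N\rceil$ if $t=s_i$. Otherwise its level is the exponent of $2$ in $(t-s_i)\bmod N_i$. The level of a cell is the largest level of its coordinates.

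For $j_0\le j\le J+1$, a \emph{$j$-block} is a connected component of the cells of level below $j$. The blocks form a tree with root $\Omega$, and the $j_0$-blocks are the \emph{bottom blocks}. For $j\ge j_0$, the \emph{wall} of a $(j+1)$-block is the set of its cells of level $j$. Two cells of this wall are in the same \emph{class} if they have the same value of $p_{\delta2^j}$. Each wall has $O(\delta^{-d})$ classes.

\medskip\noindent\textbf{Stage 4: stitching.} The \emph{shell} of a block is the set of outside cells adjacent to it. It lies in the walls of the block's ancestors. A \emph{boundary condition} gives one label to each class that meets the shell. Working from the bottom up, for each block and boundary condition, store the candidate below that violates the fewest edges meeting the block.
\begin{enumerate}
\item[(i)] For each pair of labels $a\ne a'$: a labeling with values in $\{a,a'\}$ that minimizes the number of edges with differently labeled ends. This is a minimum cut problem, and it ignores the values $y_e$.
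\item[(ii)] If the block is not a bottom block: each labeling of the classes of its wall, completed by the solutions stored for its children.
\item[(iii)] If it is a bottom block: the $M$ constant labelings, and a labeling within $\eta w$ of the best possible, found by the spectral method of Lemma \ref{lem:base}.
\end{enumerate}
Return the labeling stored at the root.

\subsection{Theoretical Guarantees}

\subsubsection{Approximation Ratio and Running Time}

\begin{theorem}\label{thm:main}
Fix $d\ge1$, $M\ge2$, $K\ge1$ and $0<\epsilon\le1$. There are a constant $C_0$ and a choice of parameters, depending only on these, with the following property for all $n\ge2$ and $r\ge1$. Under full sampling, for every choice of the values $y_e$, Escape-Stitching uses at most $C_0m^{1+o(1)}$ arithmetic operations and returns, with probability at least $1-m^{-10}$, a labeling $\hat x$ with
\[
\cost(\hat x)\le(1+\epsilon)\,\OPT .
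\]
Under random sampling with at least $C_0n\log n$ expected measurements, the sampled locations satisfy the same statement, for all choices of values, with probability at least $1-n^{-10}$.
\end{theorem}

The constants do not depend on $r$, so the theorem covers the whole range from the nearest-neighbor lattice to the complete graph. It gives the following recovery guarantee.

\begin{corollary}\label{cor}
Suppose $\cost(\hat x)\le(1+\epsilon)\OPT$, and let the true labeling $X$ contradict $\Delta$ measurements. Then $\hat x_u-\hat x_v\ne X_u-X_v$ on at most $(2+\epsilon)\Delta$ edges. If at most a fraction $\phi<1/2$ of the edges of every cut is corrupted, this number is also at most $\epsilon\Delta/(1-2\phi)$.
\end{corollary}

\subsubsection{The Bottleneck in High Dimension}

This subsection and the next give intuition only. After Stage 1, an optimal labeling is piecewise constant, and at most $2|F|$ edges cross its interface. A dynamic program must guess this labeling on each wall. A guess at relative resolution $\delta$ loses about $\delta|F|$ at each of $\log N$ levels, which forces $\delta\approx1/\log N$. The interface meets a wall in a set of dimension $d-2$, so a direct description at this resolution takes about $(\log N)^{d-2}$ bits. In high dimension the number of guesses is superpolynomial.

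\subsubsection{Interpretation of the Algorithm}

Escape-Stitching spends only a constant number of bits per wall. Where the interface runs along $F$, the algorithm can see it. A route that moves away from $F$ then stays on its own side of the interface, so the label of a cell can be read from a coarse grid at the end of its route. Where the interface is away from $F$, the values $y_e$ hardly matter, and a minimum cut finds it.

A route can be misled at a given scale in three ways. The interface may fail to be flat, a separate piece of $F$ may lie next to it, or $F$ may have a gap along it. We show that, outside the regions left to the minimum cut, these events have total weight $O(|F|)$ over \emph{all} scales together. The factor $\log N$ therefore disappears, and $\delta$ can be a constant.

\section{Extension: Beyond Grids}\label{sec:ext}

The analysis uses neither translation invariance nor the positions of vertices inside a cell.

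\begin{definition}
A loopless multigraph, given with a partition into cells indexed by a box or torus $\{0,\dots,N-1\}^d$, is \emph{$(\Lambda,\tau)$-local} if the following hold.
\begin{enumerate}
\item[(L1)] Every edge joins equal or adjacent cells, and every cell has at least $b/\Lambda$ vertices.
\item[(L2)] For every $z$, each $S\subseteq U_z$ with $|S|\le|U_z|/2$ sends at least $D|S|/\Lambda$ edges to $U_z\setminus S$.
\item[(L3)] The adjacency matrix is $W=\bar W+E$, where $0\le\bar W_{uv}\le\Lambda D/b$ and $E$ has spectral norm at most $\tau D$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:local}
Fix $d$, $M$, $\Lambda$ and $0<\epsilon\le1$. There are $\tau>0$, $C_0$ and a choice of parameters such that, on every $(\Lambda,\tau)$-local multigraph with arbitrary values, Escape-Stitching uses at most $C_0m^{1+o(1)}$ arithmetic operations and has cost at most $(1+\epsilon)\OPT$ with probability at least $1-m^{-10}$.
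\end{theorem}

\begin{remark}
Condition (L2) cannot simply be dropped unless P $=$ NP. Every cubic graph has a subdivision inside a three-dimensional grid of polynomial size. Subdividing an edge, with value $0$ on the added edges, preserves $\OPT$. A scheme for all subgraphs of the grid would thus give one for Max-Cut on cubic graphs, which is APX-hard \cite{AK}.
\end{remark}

\section{Discussion}\label{sec:disc}

On the graphs considered here, the ML objective can be approximated to any fixed relative accuracy without a noise model, as it can on complete graphs. The result is theoretical. The constant $\delta$ comes from a compactness argument, and the number of boundary conditions is exponential in $\delta^{-d}$. It also does not replace the sharp exact recovery thresholds of \cite{CKST}, which concern a different criterion.

Three questions remain open here. Is there a scheme with a reasonable dependence on $\epsilon$? What happens with fewer than $C_0n\log n$ random samples, where (L2) can fail? Does the result extend to small-world graphs, or to geometries that have no hyperplanes?

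\appendix

\section{Preliminaries}

Below, $C$ and $c$ denote positive constants that depend only on $d$, $M$ and $\Lambda$. Constants written $C_\gamma$ may also depend on $\gamma$ and $\eta$, but never on $\delta$.

We use three known facts. A minimum $s$--$t$ cut in a unit-capacity multigraph of size $m$ can be found in $m^{1+o(1)}$ time \cite{vdB}. Subsets of the unit ball with uniformly bounded perimeter form a compact family in $L^1$. If a set and its complement each fill a third of a ball of radius $t$, then the set has perimeter at least $ct^{d-1}$ inside the ball. For the last two, see \cite[Chapter 3]{AFP}.

The next three lemmas are proved in Appendix \ref{app:aux}. The first reduces Theorem \ref{thm:main} to Theorem \ref{thm:local}.

\begin{lem}\label{lem:models}
There is $\Lambda=\Lambda(d,K)$ such that full sampling gives a $(\Lambda,0)$-local multigraph. For each $\tau>0$ there is $C_0$ such that random sampling with at least $C_0n\log n$ expected measurements gives a $(\Lambda,\tau)$-local multigraph with probability at least $1-n^{-10}$.
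\end{lem}

\begin{lem}\label{lem:base}
Fix $k$ and $\eta>0$, and assume (L3) with $\tau$ small enough in terms of $k,\eta,M,\Lambda$. Let $U$ be a union of at most $k$ cells, and fix the labels outside $U$. With probability at least $0.99$, a labeling of $U$ within $\eta w$ of the best cost can be found in $O(s\log s)$ operations, where $s$ counts the vertices of $U$ and the edges meeting it.
\end{lem}

A \emph{two-phase function} $h:\R^d\to\Z_M$ takes one value on one side of a hyperplane and a different value on the other side. On a given ball it may be constant.

\begin{lem}\label{lem:flat}
Let $\sigma:\R^d\to\Z_M$ be constant on the unit cubes centered at integer points, and let $\Sigma$ be the union of the faces across which it changes. Consider a finite family of balls inside a ball $B_0$. Suppose that the ratios of their radii are powers of two, and that no point lies in more than $k$ balls of the same radius. Suppose also that each ball $B$ of the family, of radius $t_B$, satisfies the following: $\area(\Sigma\cap B)\le A\,t_B^{d-1}$, and $\sigma$ differs from every two-phase function on a part of $B$ of volume at least $\beta t_B^d$, where $\beta>0$. Then
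\[
\sum\nolimits_B t_B^{d-1}\le C(d,M,k,A,\beta)\,\area(\Sigma\cap B_0).
\]
\end{lem}

Lemma \ref{lem:flat} is a form of the weak geometric lemma of \cite{DS}. We prove it by the monotonicity method of \cite{CKN}.

\section{Performance Guarantees of Escape-Stitching}

This appendix proves Theorem \ref{thm:local}. Call a cell $z$ \emph{active} for a labeling $x$ if $x$ is not constant on $U_z$. Let $\act(x)$ be the number of active cells, and set
\[
\Phi(x)=\cost(x)+\gamma w\cdot\act(x),\qquad\Phi^*=\min\nolimits_x\Phi(x).
\]
A subscript $Q$ denotes the same quantity for the subproblem of the box $Q$.

\subsection{After Stage 1, a near-optimal labeling has few active cells}

\begin{lem}\label{lem:clean}
If $\tau\le\alpha<1/(2\Lambda)$, then after Stage 1 we have $\Phi^*\le\OPT+C\alpha|F|$.
\end{lem}

\begin{proof}
Let $x^*$ be optimal. Let $a_z$ be its most common label on $U_z$, and let $S_z$ be the set of vertices of $U_z$ with other labels. Applying (L2) to each of these other labels shows that $U_z$ spans at least $D|S_z|/(2\Lambda)$ edges with differently labeled ends. Such an edge is in $F$ or is violated by $x^*$, and $\OPT\le|F|$. Each edge lies in at most $3^d$ sets $U_z$. Hence
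\begin{equation}\label{eq:S}
D\sum\nolimits_z|S_z|\le C|F|.
\end{equation}

Call $z$ \emph{calm} if $|S_z|\le\alpha b$. Adjacent calm cells $z,z'$ have $a_z=a_{z'}$, since $V_z\subseteq U_z\cap U_{z'}$ has more than $2\alpha b$ vertices. Obtain $x'$ from $x^*$ by giving all of $V_z$ the label $a_z$, for every calm $z$. Let $T$ be the set of changed vertices. An active cell of $x'$ equals or is adjacent to a cell that is not calm. So \eqref{eq:S} gives $\act(x')\le C|F|/(\alpha w)$.

For $v\in T\cap V_z$, start from the constant labeling $a_z$ and change $v$ alone to $x^*_v$. Let $g_v$ be the increase in cost. Adding a constant to all labels preserves the cost, so Stage 1 ensures $g_v\ge-\alpha D$.

We compare $\cost(x^*)-\cost(x')$ with $\sum_{v\in T}g_v$. For an edge from $v\in T\cap V_z$ to $U_z\setminus S_z$, the other end has label $a_z$ in both $x^*$ and $x'$. This edge contributes equally to the two quantities. Any other edge meeting $T$ lies inside $S_z$ for some calm $z$, and its two contributions differ by at most $3$. By (L3), such a set $S_z$ spans at most $(\Lambda\alpha+\tau)D|S_z|$ edges. With \eqref{eq:S}, we get $\cost(x')\le\OPT+C\alpha|F|$. Since $\gamma=\alpha^2$, the same bound holds for $\Phi(x')$.
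\end{proof}

\subsection{Stage 2 yields subproblems of bounded density}

\begin{lem}\label{lem:split}
\begin{enumerate}
\item[(a)] The labeling assembled in Stage 2 costs at most $C\gamma|F|$ more than the total cost of the subproblem solutions.
\item[(b)] $\sum_Q\Phi_Q^*\le\Phi^*+C\gamma|F|$.
\item[(c)] Let $\cA_Q$ be the set of active cells of a minimizer of $\Phi_Q$. Every box $R\subseteq Q$ with sides at most $\ell$ has $\mu_Q(R)\le C\ell^{d-1}/\gamma$ and $|\cA_Q\cap R|\le C\ell^{d-1}/\gamma^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Each cell is claimed once, so the claiming boxes other than the root satisfy
\begin{equation}\label{eq:claim}
\sum\ell(Q)^{d-1}\le2\gamma|F|/w.
\end{equation}
At most $Cw\ell(Q)^{d-1}$ edges leave $Q$. An edge whose ends are claimed by different boxes leaves a claiming box other than the root. Every other edge keeps its value in the subproblem that labels it. This proves (a).

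For (b), let $x$ minimize $\Phi$. In the subproblem of $Q$, use $x$ on the cells claimed by $Q$ and $0$ elsewhere. The remaining cells form the maximal claiming boxes $Q'$ strictly inside $Q$. Apart from the violated edges and active cells of $x$ in the region claimed by $Q$, this labeling has violated edges and active cells only along the boundaries of the boxes $Q'$. They add at most $Cw\ell(Q')^{d-1}$ to $\Phi_Q$ for each $Q'$. Each $Q'$ occurs for one $Q$, so \eqref{eq:claim} gives (b).

For (c), a tree box $Q'\subsetneq Q$ has $\mu_Q(Q')\le\ell(Q')^{d-1}/\gamma$, since otherwise it would have claimed this mass. A single cell has mass at most $1$. The box $R$ is covered by $O(1)$ such boxes or cells of side $O(\ell)$, which gives the first bound. Now set the minimizer to $0$ on $R$. Its cost rises by at most $w(\mu_Q(R)+C\ell^{d-1})$, and its number of active cells falls by at least $|\cA_Q\cap R|-C\ell^{d-1}$. Minimality gives the second bound.
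\end{proof}

\subsection{Stage 3 groups cells that have the same label}

Fix a subproblem with $N>1/\delta$, and drop the subscript $Q$. Let $x$ minimize $\Phi$, let $\cA$ be its set of active cells, and put $\Theta=|\cA|+\mu(\Omega)$. Let $\sigma(z)$ be the label under $x$ of a fixed vertex of $V_z$. Extend $\sigma$ to $\R^d$ by the tiling of Stage 3, and let $\Sigma$ be its interface, as in Lemma \ref{lem:flat}.

Each face of $\Sigma$ belongs to a copy of an active cell. A ball $B$ of radius $1\le t\le30LN$ meets $O(1)$ copies of $\Omega$. So Lemma \ref{lem:split}(c) gives
\begin{equation}\label{eq:reg}
\mu(B)\le\min\{C_\gamma t^{d-1},\,C\mu(\Omega)\},\qquad
\area(\Sigma\cap B)\le\min\{C_\gamma t^{d-1},\,C|\cA|\}.
\end{equation}

Set $\kappa=\min\{\eta,\ \omega(16L)^{-d}/4\}$ and $B^*=B(0,10LN)$. All scales below are at most $N$. None of the following notions depends on the random shifts.

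\begin{itemize}
\item For $z\in\Z^d\cap B^*$, the pair $(z,\rho)$ is \emph{flat} if $\sigma$ agrees with a two-phase function on $B(z,10L\rho)$ outside a set of volume at most $\kappa\rho^d$. Otherwise it is \emph{rough}. For each flat pair, fix such a function and call its hyperplane $P(z,\rho)$.
\item A flat pair with $z\in\Omega$ is \emph{near} if $\dist(z,P(z,\rho))\le3L\rho$. In this case let
\[
Y(z,\rho)=\{y\in\Z^d\cap B(z,9L\rho):\ \dist(y,P(z,\rho))\ge\rho\}.
\]
A near pair is a \emph{decoy} if $\mu(Y(z,\rho))>\eta\rho^{d-1}$.
\item A ball $B(y,\rho)$, with $y\in B^*$ and $\rho$ a scale, is \emph{bare} if three conditions hold. Two labels each fill at least a third of it. All other labels fill volume at most $\eta\rho^d$ in $B(y,4\rho)$. Finally, $\mu(B(y,3\rho))\le\eta\rho^{d-1}$.
\end{itemize}

\subsubsection{Routes that meet no obstruction}

\begin{lem}\label{lem:route}
Let $z\in\Omega$ be at distance more than $L$ from every copy of an active cell, and let $\bar\rho$ be a scale. Suppose that for each scale $\rho<\bar\rho$, the pair $(z,\rho)$ is flat and not a decoy, and no bare ball of radius $\rho$ is centered within $7L\rho$ of $z$. Then $\sigma(z)$ is the majority value of $\sigma$ on $B(p_{\bar\rho}(z),L\bar\rho/2)$.
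\end{lem}

\begin{proof}
We show by induction on $\rho\le\bar\rho$ that
\begin{equation}\label{eq:inv}
\sigma=\sigma(z)\text{ on }B(p_\rho(z),L\rho/2),\text{ outside a set of volume at most }\kappa\rho^d.
\end{equation}
For $\rho=1$ the ball does not meet $\Sigma$.

Assume \eqref{eq:inv} for some $\rho<\bar\rho$. Let $h$ be the two-phase function of $(z,\rho)$ and $P$ its hyperplane. On the ball in \eqref{eq:inv}, the set where $h\ne\sigma(z)$ has volume at most $2\kappa\rho^d$, so it contains no ball of radius $\rho$. Hence $h=\sigma(z)$ on one side of $P$, which we call the good side. Moreover $p_\rho(z)$ lies on that side, at a distance $a\ge L\rho/2-2\rho\ge L\rho/4$ from $P$.

It suffices to show that $p_{2\rho}(z)$ is on the good side at distance at least $L\rho$ from $P$. Flatness then gives \eqref{eq:inv} for $2\rho$. The point $p_\rho(z)$ and all candidates $q$ in \eqref{eq:route} lie in $B(z,2L\rho)$. So if $(z,\rho)$ is not near, every candidate has the required property.

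Suppose that $(z,\rho)$ is near. We claim that each candidate $q$ satisfies
\begin{equation}\label{eq:dist}
\dist(q,P)-5\sqrt d\,\rho\ \le\ \dist(q,X_\rho)\ \le\ \dist(q,P)+\sqrt d\,\rho\ \le\ 6L\rho .
\end{equation}
The last inequality holds because $\dist(q,P)\le5L\rho$. For the middle one, let $y$ be the projection of $q$ on $P$. It is within $7L\rho$ of $z$, and by flatness $B(y,\rho)$ meets the first two conditions for being bare. It is not bare, so $\mu(B(y,3\rho))>\eta\rho^{d-1}$. The point of $\rho\Z^d$ nearest to $y$ is therefore in $X_\rho$.

For the first inequality, let $y'$ be a point of $X_\rho$ nearest to $q$. The cube $y'+[-4\rho,4\rho]^d$ lies in $B(z,9L\rho)$ and has mass above $\eta\rho^{d-1}$. Since $(z,\rho)$ is not a decoy, this cube has a point within $\rho$ of $P$. Thus $\dist(y',P)\le5\sqrt d\,\rho$, which proves \eqref{eq:dist}.

Move from $p_\rho(z)$ straight away from $P$ by $(L-\sqrt d)\rho$, and round to $2\rho\Z^d$. This gives a candidate at distance at least $a+L\rho-2\sqrt d\,\rho$ from $P$. By \eqref{eq:dist}, the maximizer in \eqref{eq:route} is at distance at least $a+L\rho-8\sqrt d\,\rho\ge L\rho$ from $P$. Candidates that are not on the good side are within $L\rho-a$ of $P$. So the maximizer is on the good side.
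\end{proof}

\subsubsection{Rough pairs and decoys are rare}

Let $n_\rho$ be the number of cubes of the grid $\rho\Z^d$ that contain a point $z$ with $(z,\rho)$ rough. Around the center of each such cube take the ball of radius $11L\rho$. It contains $B(z,10L\rho)$ and lies in $B(0,30LN)$. Lemma \ref{lem:flat} and \eqref{eq:reg} give
\begin{equation}\label{eq:rough}
\sum\nolimits_\rho n_\rho\,\rho^{d-1}\le C_\gamma|\cA| .
\end{equation}

\begin{lem}\label{lem:decoy}
Let $G_\rho$ be the set of $z\in\Omega$ such that $(z,\rho)$ is rough or a decoy. Then $\sum_\rho|G_\rho|/\rho\le C_\gamma\Theta$.
\end{lem}

\begin{proof}
There are at most $Cn_\rho\rho^d$ rough pairs at scale $\rho$, so \eqref{eq:rough} accounts for them.

Say that $y\in\Z^d$ is \emph{exposed} at scale $\rho$ if $y\in Y(z,\rho)$ for some near pair $(z,\rho)$. Such a point lies in $B^*$. Let $e(y)$ be the number of scales at which $y$ is exposed. At each scale, $y$ belongs to at most $C\rho^d$ sets $Y(z,\rho)$. Hence the decoys contribute at most
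\begin{equation}\label{eq:dec}
\sum_{(z,\rho)\text{ near}}\frac{\mu(Y(z,\rho))}{\eta\rho^d}\le\frac C\eta\sum_y\mu(y)e(y).
\end{equation}

Call $y$ \emph{pure} at $\rho$ if $\sigma$ is constant on $B(y,10L\rho)$ outside a set of volume at most $\omega\rho^d/2$. We make three observations.
\begin{enumerate}
\item If $y$ is exposed at $\rho\ge16L$, it is pure at $\rho/(16L)$. Indeed, $B(y,\rho)$ lies in $B(z,10L\rho)$ and on one side of $P(z,\rho)$. So $\sigma$ is constant on it outside volume $\kappa\rho^d\le\frac{\omega}{4}(\frac{\rho}{16L})^d$.
\item If $y$ is pure at $\rho\ge 2$ and $(y,\rho)$ is flat, then $y$ is pure at $\rho/2$. Indeed, the two-phase function of $(y,\rho)$ is constant on $B(y,10L\rho)$ outside a volume less than $\omega\rho^d$, so its hyperplane misses $B(y,5L\rho)$. On this smaller ball, $\sigma$ is constant outside volume $\kappa\rho^d\le\frac\omega2(\frac\rho2)^d$.
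\item If $y$ is exposed at $\rho$, it is not pure at $2\rho$. Indeed, $B(y,20L\rho)$ contains $B(z,10L\rho)$, which contains a ball of radius $3L\rho$ on each side of $P(z,\rho)$.
\end{enumerate}
Together these show that if $y$ is exposed at $\rho$ and at $\rho'\le\rho/(32L)$, then $(y,\rho'')$ is rough for some $\rho'<\rho''<\rho$. Therefore
\[
e(y)\le\log_2(32L)\,\big(1+\#\{\rho:(y,\rho)\text{ is rough}\}\big).
\]
By \eqref{eq:reg}, the points that are rough at scale $\rho$ have mass at most $C_\gamma n_\rho\rho^{d-1}$. With \eqref{eq:rough}, this gives $\sum_y\mu(y)e(y)\le C\mu(\Omega)+C_\gamma|\cA|$. Substituting in \eqref{eq:dec} completes the proof.
\end{proof}

\subsubsection{Bare balls}

Go through the scales from largest to smallest. At each scale, select bare balls for as long as one is disjoint from all those already selected. Call the resulting finite family $\cH$. Every bare ball meets a ball of $\cH$ that is at least as large. Disjointness, the isoperimetric inequality and \eqref{eq:reg} give
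\begin{equation}\label{eq:H}
\sum\nolimits_{B(y,\rho)\in\cH}\rho^{d-1}\le C|\cA| .
\end{equation}
This constant does not depend on $\gamma$ or $\eta$.

For $j_0\le j\le J$, let $H_j$ be the set of $z\in\Omega$ for which there are a ball $B(y,\rho)\in\cH$ and a bare ball $B(y',\rho')$ meeting it, with
\[
\rho\le L2^j,\qquad\rho'\le\min\{\rho,\delta2^j\},\qquad|z-y'|\le7L\rho'.
\]

\begin{lem}\label{lem:hole}
$\sum_j2^{-j}|H_j|\le C_\gamma\sqrt\delta\,|\cA|$.
\end{lem}

\begin{proof}
Fix $B(y,\rho)\in\cH$ and a scale $\rho'\le\rho$. The bare balls of radius $\rho'$ that meet $B(y,\rho)$ lie in $B(y,3\rho)$. Each contains a part of $\Sigma$ of area at least $c(\rho')^{d-1}$. By \eqref{eq:reg}, a maximal disjoint family of them has at most $C_\gamma(\rho/\rho')^{d-1}$ members. So at most $C_\gamma\rho^{d-1}\rho'$ integer points lie within $7L\rho'$ of the center of some such ball.

Summing over $\rho'$, the ball $B(y,\rho)$ contributes at most
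\[
C_\gamma\rho^{d-1}\min\{\rho,\delta2^j\}\le C_\gamma\rho^{d-1}\sqrt{\rho\,\delta2^j}
\]
points to $H_j$. Multiplying by $2^{-j}$ and summing over $2^j\ge\rho/L$ gives $C_\gamma\sqrt\delta\,\rho^{d-1}$. Now apply \eqref{eq:H}.
\end{proof}

Define the \emph{exceptional set} $E_j$ as the union of $H_j$, the sets $G_\rho$ with $\rho\le\delta2^j$, and the set of $z\in\Omega$ within distance $L$ of a copy of an active cell. The last set has size at most $C|\cA|$. Since $\sum_{j:\,\delta2^j\ge\rho}2^{-j}\le2\delta/\rho$, Lemmas \ref{lem:decoy} and \ref{lem:hole} give the key estimate
\begin{equation}\label{eq:key}
\sum_{j=j_0}^J2^{-j}|E_j|\le C_\gamma\sqrt\delta\,\Theta .
\end{equation}

\subsection{Stage 4 nearly matches the minimizer}

We first record two properties of the dissection. At most $\lceil N_i/2^j\rceil$ values of the $i$th coordinate have level at least $j$. Hence, for each cell $z$ and each $j\le J$,
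\begin{equation}\label{eq:level}
\mathbb P\{z\text{ has level at least }j\}\le C2^{-j}.
\end{equation}
Also, for $j\le J$, a $j$-block is a product of intervals or arcs, each with fewer than $2^j$ values. The level $i\ge j$ of a shell cell is the level of one of the at most $2d$ coordinate values that border these intervals. That cell lies in the wall of the $(i+1)$-block containing the given block. So each shell meets at most $2d$ walls, and each block has a bounded number of boundary conditions.

\begin{lem}\label{lem:dp}
Let $\eta=c\gamma$ with $c$ small enough, and let $\delta$ be small enough in terms of $\gamma$. There is a function $\Xi\ge0$ of the shifts, with $\E\,\Xi\le\gamma w\Theta/4$, such that Stage 4 returns a labeling of cost at most $\cost(x)+\Xi$ whenever all calls to Lemma \ref{lem:base} succeed.
\end{lem}

\begin{proof}
A ball $B(y,\rho)\in\cH$ with $\rho/L\ge2^{j_0}$ \emph{stops} every $\log_2(\rho/L)$-block that contains a cell within $2\rho$ of $y$. Every cell of such a block, or of its shell, has a copy in $B(y,3\rho)$. A block is \emph{live} if neither it nor any ancestor is stopped.

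\medskip\noindent\emph{Walls.} Obtain $\tilde x$ from $x$ by relabeling the wall of each live $(j+1)$-block, for $j\ge j_0$. Give the class with route endpoint $p$ a most common value of $\sigma$ on $B(p,L\delta2^j/2)$. We claim that a cell $z\notin E_j$ of this wall is unchanged.

Suppose that a bare ball of radius $\rho'\le\delta2^j$ is centered within $7L\rho'$ of $z$. It meets some $B(y,\rho)\in\cH$ with $\rho\ge\rho'$. Since $z\notin H_j$, we have $\rho\ge L2^{j+1}$, and hence $|z-y|\le\rho+8L\rho'\le2\rho$. This ball then stops the $(j+1)$-block or one of its ancestors, which is a contradiction. So all hypotheses of Lemma \ref{lem:route} hold with $\bar\rho=\delta2^j$, and the class of $z$ receives the label $\sigma(z)$. As $z$ is not active, this is the label of $x$ on all of $V_z$.

Let $Z$ count the cells $z$ that have some level $j\ge j_0$ and lie in $E_j$. By \eqref{eq:key} and \eqref{eq:level},
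\begin{equation}\label{eq:Z}
\cost(\tilde x)\le\cost(x)+wZ,\qquad\E Z\le C_\gamma\sqrt\delta\,\Theta.
\end{equation}

Call a block \emph{terminal} if it is a maximal stopped block or a live bottom block. On the shell of any live or terminal block, $\tilde x$ is a valid boundary condition. No edge joins two children of the same block. By induction up the tree, using candidate (ii), the cost returned at the root is at most $\cost(\tilde x)$ plus the losses of the terminal blocks. Here the \emph{loss} of a block is the excess cost of its stored solution over $\tilde x$, on the edges meeting the block, under the boundary condition given by $\tilde x$.

\medskip\noindent\emph{Live bottom blocks.} On such a block $\tilde x=x$. If the block has no active cell, then $x$ is constant on it and there is no loss. Otherwise the loss is at most $\eta w$. The total is at most $\eta w|\cA|$.

\medskip\noindent\emph{Maximal stopped blocks.} Let $R$ be one, stopped by $B(y,\rho)$, and let $a,a'$ be the two labels of this bare ball. On the edges meeting $R$, the cost of any labeling differs by at most $w\mu(R)$ from its number of edges with differently labeled ends.

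In $\tilde x$, replace each label other than $a$ inside $R$ by $a'$. This creates new edges with differently labeled ends only at shell cells whose label is not in $\{a,a'\}$. Let $t_R$ be the number of edges from $R$ to such cells. Candidate (i) then shows that the loss of $R$ is at most $2w\mu(R)+t_R$.

The maximal stopped blocks are disjoint, so those stopped by $B(y,\rho)$ have total mass at most $\mu(B(y,3\rho))\le\eta\rho^{d-1}$. A shell cell with a label outside $\{a,a'\}$ is either counted by $Z$, or has $\sigma(z)\notin\{a,a'\}$. Let $Z_{y,\rho}$ count the cells of level at least $\log_2(\rho/L)$ that have a copy in $B(y,3\rho)$ and have $\sigma(z)\notin\{a,a'\}$. The unit cube of such a copy lies in $B(y,4\rho)$, since $\rho\ge L$. Bareness and \eqref{eq:level} give
\[
\E Z_{y,\rho}\le\eta\rho^d\cdot CL/\rho\le C\eta\rho^{d-1}.
\]
Each cell meets at most $w$ edges, so $\sum_Rt_R\le wZ+w\sum Z_{y,\rho}$.

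\medskip\noindent\emph{Total.} With the sum taken over the balls of $\cH$ that have $\rho/L\ge2^{j_0}$, we may set
\[
\Xi=2wZ+\eta w|\cA|+w\sum\big(2\eta\rho^{d-1}+Z_{y,\rho}\big).
\]
By \eqref{eq:H} and \eqref{eq:Z}, $\E\,\Xi\le(C\eta+C_\gamma\sqrt\delta)\,w\Theta$. Choose $\eta$ so that $C\eta\le\gamma/8$, and then $\delta$ so that $C_\gamma\sqrt\delta\le\gamma/8$.
\end{proof}

If $N\le1/\delta$, the subproblem is one bottom block, and the lemma holds with $\Xi=\eta w|\cA|$.

\subsection{The rounds converge}

We return to the whole instance. Take $\tau\le\alpha$ small enough for Lemma \ref{lem:base} with $k=\delta^{-d}$. Repeat each call to that lemma $O(\log m)$ times and keep the best result. Then all calls of a round succeed with probability at least $3/4$. By Markov's inequality, with probability at least $3/4$,
\[
\sum\nolimits_Q\Xi_Q\le\gamma w\sum\nolimits_Q\Theta_Q\le\gamma w\sum\nolimits_Q|\cA_Q|+2\gamma|F| .
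\]
When both events occur, Lemmas \ref{lem:dp}, \ref{lem:split} and \ref{lem:clean} bound the cost of the proposal by
\[
\sum\nolimits_Q\Phi_Q^*+C\gamma|F|\ \le\ \Phi^*+C\gamma|F|\ \le\ \OPT+C\alpha|F| .
\]
Choose $\alpha$ with $C\alpha\le\epsilon/4$. Whatever happened in earlier rounds, with probability at least $1/2$ the new cost is at most $\OPT$ plus $\epsilon/4$ times the old cost. The cost never increases. With probability at least $1-m^{-10}$, more than $1+\log_2m$ of the $O(\log m)$ rounds succeed. The final cost is then at most $(1+\epsilon/2)\OPT+\epsilon/2$. Costs are integers, so it is at most $(1+\epsilon)\OPT$.

It remains to count operations. By (L2) the graph is connected, so $n\le m+1$. Stage 1 makes at most $m/(\alpha D)$ changes, each in $O(D)$ time. Each vertex and edge lies in $O(\log n)$ subproblems. With prefix sums of $\mu$, each step of a route takes $O(1)$ time. A subproblem has $O(\log n)$ levels of disjoint blocks. Each block needs a bounded number of minimum cuts and cost evaluations, and $O(\log m)$ calls to Lemma \ref{lem:base}. The total is at most $C_0m^{1+o(1)}$. This proves Theorem \ref{thm:local}, and hence Theorem \ref{thm:main}. \qed

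\subsection{Proof of Corollary \ref{cor}}

Let $S$ be the set of edges on which the differences of $\hat x$ and $X$ disagree. Each is violated by $\hat x$ or by $X$, and $\cost(\hat x)\le(1+\epsilon)\Delta$. So $|S|\le(2+\epsilon)\Delta$. The cuts around the level sets of $\hat x-X$ cover each edge of $S$ twice and no other edge. Under the second hypothesis, at most $\phi|S|$ edges of $S$ are therefore corrupted, and $\hat x$ violates all the others. Thus $(1-2\phi)|S|\le\cost(\hat x)-\Delta\le\epsilon\Delta$. \qed

\section{Proof of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:models}}

Here the constants depend on $d$ and $K$. Cells have sides of order $r$, and at least $r$ when $N>1$. This gives (L1), with $b$ of order $r^d$.

Split $U_z$ into a grid of $O(1)$ boxes with sides of order $r$, so that any two vertices in the same box, or in boxes sharing a face, are close. For bounded $r$, use single vertices. Connect each pair of vertices of $U_z$ along a fixed path of boxes, through uniformly random intermediate vertices. Each close pair carries $O(1)$ of these paths in expectation. Hence at least $c|S||U_z\setminus S|$ close pairs join $S$ to $U_z\setminus S$. Under full sampling $D$ has order $r^d$. So (L2) holds, and (L3) holds with $\bar W=W$.

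Under random sampling, $\lambda r^d\ge cC_0\log n$. By Chernoff's bound, $D$ has order $\lambda r^d$ except with probability $2ne^{-c\lambda r^d}$. A set $S$ as in (L2) receives less than half its expected number of edges with probability at most $e^{-c\lambda r^d|S|}$. There are at most $n^{s+1}$ pairs $(z,S)$ with $|S|=s$, so a union bound gives (L2) for large $C_0$.

For (L3), take $\bar W=\E W$. The matrix Bernstein inequality \cite{Tro} concerns independent centered symmetric $n\times n$ matrices $A_i$ with $\|A_i\|\le1$ and $\|\sum\E A_i^2\|\le v$. It states that
\[
\mathbb P\Big\{\Big\|\sum A_i\Big\|\ge t\Big\}\le2n\exp\big(-t^2/(2v+2t/3)\big).
\]
Writing each Poisson variable as a limit of Bernoulli sums, we may apply it to $W-\bar W$ with $v$ the largest expected degree. Taking $t=c\tau\lambda r^d$ and $C_0$ large gives (L3). \qed

\subsection{Proof of Lemma \ref{lem:base}}

We enumerate over the top eigenspace, as in \cite{Kol}, and bound its dimension by the tensoring argument of \cite{BRS}.

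Encode a labeling of $U$ by its indicator vector $\chi\in\{0,1\}^{U\times\Z_M}$. The number of satisfied edges meeting $U$ is $g(\chi)=\frac12\chi^\top A\chi+f^\top\chi$. The entry of $A$ at $((u,a),(v,a'))$ counts the edges between $u$ and $v$ that the labels $a,a'$ satisfy, and $f$ accounts for the edges leaving $U$. We have $\|A\|\le D$ and $\|f\|\le D\sqrt{|U|}$. Also $0\le A\le W_U\otimes\mathbf 1\mathbf 1^\top$ entrywise, where $W_U$ is the restriction of $W$ to $U$.

Fix a small $\zeta>0$. Let $\Pi$ be the projection on the eigenvectors of $A$ with eigenvalue at least $\zeta D$, and let $q$ be its rank. Put $\pi_i=\Pi_{ii}$ and $\Gamma_{ij}=\Pi_{ij}^2/\sqrt{\pi_i\pi_j}$, with $0/0=0$. The matrix $\Gamma$ is positive semidefinite with trace $q$, and $\sum_{ij}\Gamma_{ij}\le\sum_{ij}\Pi_{ij}^2/\pi_i\le Mkb$. By Cauchy--Schwarz and (L3),
\[
(\zeta Dq)^2\le\Big(\sum_{ij}A_{ij}\sqrt{\pi_i\pi_j}\Big)\Big(\sum_{ij}A_{ij}\Gamma_{ij}\Big)\le Dq\,\big(\Lambda DMk+M\tau Dq\big).
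\]
If $\tau\le\zeta^2/(2M)$, then $q\le2\Lambda Mk/\zeta^2$. The same argument applies to the eigenvalues at most $-\zeta D$. So $A$ has $O(1)$ singular values above $\zeta D$.

Randomized subspace iteration with $q'$ vectors and $O(\log s)$ steps returns, with probability at least $0.99$, a matrix $\Psi$ with orthonormal columns such that $\|A-\Psi\Psi^\top A\|$ is at most twice the $(q'+1)$st singular value of $A$ \cite{MM}. After adding $f$ to the column span, we have such a $\Psi$ with $q''=O(1)$ columns and $\|A-\Psi\Psi^\top A\|\le2\zeta D$. If two labelings satisfy
\begin{equation}\label{eq:net}
\|\Psi^\top(\chi-\chi')\|\le\zeta\sqrt{|U|},
\end{equation}
then
\[
|g(\chi)-g(\chi')|=\big|\tfrac12(\chi-\chi')^\top A(\chi+\chi')+f^\top(\chi-\chi')\big|\le6\zeta D|U|\le6\zeta kw .
\]
We take $\zeta=\eta/(6k)$. It remains to list $O(1)$ labelings so that every $\chi$ satisfies \eqref{eq:net} with some $\chi'$ on the list.

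Let $\psi_v$ be the concatenation of the $M$ rows of $\Psi$ that belong to $v$, so that $\sum_v\|\psi_v\|^2=q''$. Fix a large constant $H$. The vertices with $\|\psi_v\|>H/\sqrt{|U|}$ have $\sum\|\psi_v\|\le q''\sqrt{|U|}/H$. Give them the label $0$. Partition the others into $O(1)$ groups, in each of which the vectors $\psi_v$ are within $1/(H\sqrt{|U|})$ of one another. For a group $G$, choose $O(1)$ vectors of label counts that approximate every possible one within $|G|/H^2$ in $\ell_1$ norm, and realize each by one labeling of $G$.

List all combinations of these choices. For every $\chi$, the closest combination $\chi'$ has $\|\Psi^\top(\chi-\chi')\|\le(2q''+3)\sqrt{|U|}/H$. For large $H$ this gives \eqref{eq:net}. Return the best labeling on the list. \qed

\subsection{Proof of Lemma \ref{lem:flat}}

For a ball $B$, let $a,a'$ be independent uniform points of $B$, and set
\[
\nu(B)=\mathbb P\big\{\sigma(\tfrac{a+a'}2)\notin\{\sigma(a),\sigma(a')\}\big\}.
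\]
This quantity is invariant under rescaling. It is continuous under $L^1$ convergence of the indicators of the labels, since all three points have bounded densities.

\medskip\noindent\emph{Step 1: a measurable labeling with $\nu(B)=0$ is two-phase almost everywhere on $B$.} Let $S$ be the set where a given label is taken in $B$, or its complement in $B$. Almost every pair of points of $S$ has its midpoint in $S$. Hence the open set
\[
O=\{p:(\mathbf 1_S*\mathbf 1_S)(2p)>0\}
\]
lies in $S$ up to a null set. It contains the midpoint of any two density points of $S$, and in particular every density point. So $O=S$ up to a null set, and every point of $O$ is a density point of $S$. Thus $O$ is open and closed under midpoints, hence convex.

Each label set and its complement are therefore convex up to null sets. By separation, each label set is the intersection of $B$ with a half-space. Suppose one of them is neither null nor all of $B$, and take a point of its hyperplane interior to $B$. Some other label has positive volume in every neighborhood of this point. Its half-space is disjoint from the first near the point, so the two half-spaces are complementary.

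\medskip\noindent\emph{Step 2: compactness.} Consider the labelings of the unit ball whose label sets have perimeter at most $A$ inside the ball, and which differ from every two-phase function on volume at least $\beta$. They form a compact set. By Step 1, $\nu$ has a positive lower bound $\nu_0=\nu_0(d,M,A,\beta)$ on it. So $\nu(B)\ge\nu_0$ for every ball of the family.

\medskip\noindent\emph{Step 3: summation.} For a unit vector $\xi$ and $p\in B_0$, let $l_\xi(p)$ be the length of the maximal segment through $p$, in direction $\xi$, on which $\sigma$ is constant. Set $l_\xi(p)=\infty$ unless both ends of this segment lie in $B_0$. The event defining $\nu(B)$ forces $l_\xi(p)\le2t_B$, where $p$ is the midpoint of $a,a'$ and $\xi$ is the direction of $a'-a$. Changing variables,
\[
t_B^{d-1}\nu(B)\le\frac C{t_B}\ \E_\xi\,\mathrm{vol}\{p\in B:l_\xi(p)\le2t_B\},
\]
with $\xi$ uniform on the sphere. Sum over the family. For fixed $p$ and $\xi$, the sum of $1/t_B$ over the balls that contain $p$ and have $2t_B\ge l_\xi(p)$ is at most $4k/l_\xi(p)$. Therefore
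\[
\nu_0\sum_Bt_B^{d-1}\le Ck\ \E_\xi\int_{B_0}\frac{dp}{l_\xi(p)} .
\]
On a line in direction $\xi$, each segment with both ends in $B_0$ contributes $1$ to the integral, and it ends at a point of $\Sigma\cap B_0$. The number of such points, integrated over all lines in direction $\xi$, is at most $\area(\Sigma\cap B_0)$. This proves the lemma. \qed

\end{document}
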